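# Repeated calls in place of common randomness: how many uses of a lossy black box make a reliable link?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A black box that is only known to carry an i.i.d. source $X$ to within distortion $D$ also carries bits at every rate below $R_X(D)$. The known reduction calls the box once and needs common randomness. We ask how many independent calls make the randomness unnecessary. Take finite alphabets, $D$ above the least possible distortion, and a rate $0<R<R_X(D)$. In the limit of long blocks, the least average error probability of a deterministic $T$-call code is $1$ if $TR<H(X)$. If $TR>H(X)$, it is $0$ when $D$ is below an explicit threshold $D_2$, and $\Theta(T^{-T})$ when $D$ is above it. *Thus for $D<D_2$, exactly $\lfloor H(X)/R_X(D)\rfloor+1$ calls are needed to approach $R_X(D)$ with no randomness at all.* The bound $O(T^{-T})$ holds for every compound set of general channels on finite alphabets, at rates below its random-coding capacity, once $TR$ exceeds the logarithm of the input alphabet size.

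## I. INTRODUCTION

Shannon [1] showed how to build lossy communication on top of reliable communication. Agarwal, Sahai and Mitter [2], [3] reversed the layers. If all that is known about a channel is that it reproduces an i.i.d. $X$ source to within distortion $D$, a random code sends bits across it at every rate below $R_X(D)$. Agarwal, Kopparty and Mitter [4] showed that the common randomness cannot in general be dropped, and [3] ends by suggesting that, without it, invariants other than $R_X(D)$ may matter.

The argument of [3] is presented as a reduction in the sense of computer science, but it is a reduction of a special kind, because it calls the box only once. This paper asks: *if a reduction may call the box several times, does it still need randomness, and how many calls does it take?*

The standard tools do not answer this. Each call can be treated as one letter of a compound memoryless channel [5], but the letters then come from an exponentially large alphabet, and the usual bounds need a number of calls exponential in the block length. Elimination [6] presupposes a deterministic code that can carry a short key. Expurgation handles subexponential families of channels (see [7] for a recent treatment), whereas here there are doubly exponentially many.

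Capacity is known to be achievable without a shared key against jammers that are blind [8], that see the codeword through enough noise [9], or that are limited in memory or circuit size [10], [11]. Our box has none of these limits. Each call sees exactly the block that it corrupts, and together the calls see the whole codeword. The only restriction is that the calls do not communicate. This is the split-state restriction studied for non-malleable codes [12], where the decoder is not required to correct the tampering.

We show that a number of calls independent of the block length suffices, and we find that number. The message itself plays the part of the key: once its entropy exceeds that of one block of the source, no single call can tell which codeword it is handling. After the definitions in Section II, Section III removes common randomness from an arbitrary compound set, up to an error $O(T^{-T})$. Section IV treats the lossy box, finds the exact number of calls, and shows that the general bound is tight. Section V makes the reduction run in polynomial time, given a public table and a stronger condition on $D$. Section VI draws the consequence for source-channel separation.

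## II. NOTATION AND DEFINITIONS

**Source and distortion:** The alphabets $\mathcal X,\mathcal Y$ are finite, and $\log$ is to base 2. The source letter $X$ has law $p$ and entropy $H$, and $X^n$ is an i.i.d. source word. The distortion measure is $d:\mathcal X\times\mathcal Y\to[0,d_{\max}]$. For sequences, $d(x,y)$ is the average over letters. A sequence is *$\eta$-typical* if its type is within $\ell_1$ distance $\eta$ of $p$.

**Two distortion levels:** For $u,u'\in\mathcal X$ put
$$\bar d(u,u')=\tfrac12\min_{v\in\mathcal Y}\,[d(u,v)+d(u',v)],$$
and let $\phi(u,u')=\phi(u',u)$ be a minimizing $v$. On sequences, $\phi$ acts letter by letter and $\bar d$ is averaged. With $X'$ an independent copy of $X$, let
$$D_1=\mathbb E\,\bar d(X,X),\qquad D_2=\mathbb E\,\bar d(X,X').$$
So $D_1$ is the least possible distortion, and $D_2$ is the least distortion at which one word can reproduce two independent source words. *Throughout, $D>D_1$ and $R_X(D)>0$.* Note that $R_X(D)\le H$.

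**Channels:** As in [3], a channel $c$ is an arbitrary sequence of transition matrices $c^n$ from $\mathcal X^n$ to $\mathcal Y^n$. It belongs to $\mathcal C_{X,D}$ if its output $Y^n$ on input $X^n$ satisfies $\Pr(d(X^n,Y^n)>D)\to0$. For a set $\mathcal A$ of channels, $C_{sc}(\mathcal A)$ is the supremum of the rates at which one sequence of codes with common randomness has vanishing average error on each $c\in\mathcal A$.

**Codes with $T$ calls:** A $T$-call code of rate $R$ has $M=\lceil2^{nTR}\rceil$ equally likely messages. The encoder maps a message to $T$ blocks in $\mathcal X^n$. Each block passes through an independent use of the same $c^n$, and the decoder sees the $T$ outputs in order. The box keeps no state and is not told which call it is serving. Unless stated otherwise, the encoder and decoder are deterministic.

*Definition 2.1:* With the infimum taken over sequences of $T$-call codes of rate $R$,
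$$\varepsilon_T(\mathcal A,R)=\inf\ \sup_{c\in\mathcal A}\ \limsup_{n\to\infty}\ \Pr(\text{error}).$$
The *call number* $T^*(X,D)$ is the least $T$ such that $\varepsilon_T(\mathcal C_{X,D},R)=0$ for all $R<R_X(D)$ close enough to $R_X(D)$.

**Matching schemes:** The following notion isolates what we need from a one-call random code.

*Definition 2.2:* A *$(\rho,h)$-scheme* consists, for each large $n$, of a random label $\xi$ with finitely many values, an input $x(\xi)\in\mathcal X^n$, a set $S\subseteq\mathcal X^n$ with $|S|\le2^{nh}$, and a relation "$\xi$ matches $y$". Labels with $x(\xi)\notin S$ match nothing, and
$$\Pr(\xi\text{ matches }y)\le2^{-n\rho}\quad\text{for every }y\in\mathcal Y^n.\tag{1}$$
Let $\gamma_n(c)$ be the probability that $\xi$ does not match the output of $c^n$ on input $x(\xi)$. The scheme *serves* $c$ if $\gamma_n(c)\to0$.

We use two schemes.

- *Scheme 1.* Given a random code of rate $\rho$, let $\xi$ consist of the realization of the code and a uniform message. Let $x(\xi)$ be the codeword, and let $\xi$ match $y$ if $y$ is decoded to that message. This is a $(\rho,\log|\mathcal X|)$-scheme. It serves every channel on which the code is reliable.
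- *Scheme 2, at level $D$.* Let $\xi=x(\xi)=X^n$, let $S$ be the $\eta$-typical set, and let $x$ match $y$ if $x\in S$ and $d(x,y)\le D$. This serves all of $\mathcal C_{X,D}$. For any $\rho<R_X(D)$ and $h>H$, it is a $(\rho,h)$-scheme once $\eta$ is small enough.

The last claim is the calculation of [2, Section V]. By the method of types, the probability in (1) is at most $(n+1)^{|\mathcal X||\mathcal Y|}2^{-nI_\eta}$. Here $I_\eta$ is the least mutual information of a joint law that has distortion at most $D$ and first marginal within $\eta$ of $p$. By compactness, $I_\eta\to R_X(D)$ as $\eta\to0$.

## III. $\varepsilon_T(\mathcal A,R)\le KT^{-T}$: REPEATED CALLS REPLACE COMMON RANDOMNESS

*Theorem 3.1:* Suppose that a $(\rho,h)$-scheme serves every channel in $\mathcal A$, and let $0<R<\rho$. There is a constant $K$, depending only on $\rho$, $R$ and $|\mathcal Y|$, such that
$$\varepsilon_T(\mathcal A,R)\le K\,T^{-T}\quad\text{whenever }TR>h.$$
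In particular, by Scheme 1, such a bound holds for every $\mathcal A$ and every $0<R<C_{sc}(\mathcal A)$ whenever $TR>\log|\mathcal X|$.

Proof: We define a code and then argue in three steps.

- The box does no better on a codeword than on $T$ independent inputs.
- A small set of outputs is close to few codewords.
- Consequently, $T$ i.i.d. outputs rarely line up with any codeword.

**Codebook:** Draw independent labels $\xi_t(m)$ for $t\le T$ and $m\le M$. Message $m$ is sent as $x(\xi_1(m)),\dots,x(\xi_T(m))$. One good realization will be fixed, and the box may depend on it.

**Acceptance rules:** A tuple $(\xi_1,\dots,\xi_T)$ *covers* $(y_1,\dots,y_T)$ if $\xi_t$ matches $y_t$ for every $t$. It *fits* $(y_1,\dots,y_T)$ if, in addition, $\xi_t$ does not match $y_{t'}$ for any $t'\ne t$. The word *accepts* refers to either rule. The decoder outputs the unique message whose codeword accepts the outputs, and otherwise fails.

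**Strategies:** Let $\bot$ be an extra output that nothing matches. A *strategy* is a tuple $f=(f_1,\dots,f_T)$ of maps $\mathcal X^n\to\mathcal Y^n\cup\{\bot\}$ that equal $\bot$ outside $S$. The set $\mathcal F$ of strategies has $\ln|\mathcal F|=O(n2^{nh})$. For a fixed codebook and strategy, we compare two experiments.

| | Real experiment | Fresh experiment |
|---|---|---|
| Labels sent | The codeword of a uniform message | $T$ new independent labels |
| Outputs | $f_t(x(\xi_t))$, $t\le T$ | $f_t(x(\xi_t))$, $t\le T$ |
| *Miss* | The labels sent do not accept | The labels sent do not accept |
| *Forgery* | Another message's codeword accepts | Some codeword accepts |

Forgery in the fresh experiment is close to the notion of evasiveness of Shaltiel and Silbak [11]. The random subset in the next proof plays a role like that of the oracle-given set in [9]. Union bounds over doubly exponential families of tampering maps appear in [12].

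*Lemma 3.2:* There is $\alpha>0$ such that, with probability tending to one over the codebook, the following holds for every strategy. The real probabilities of a miss and of a forgery each exceed the corresponding fresh probability by at most $2^{-\alpha n}$.

Proof: We use a standard consequence of Hoeffding's lemma [13]. If each $Z(f)$, $f\in\mathcal F$, is an average of $g$ independent indicators, then
$$\mathbb E\max_f|Z(f)-\mathbb EZ(f)|\le\sqrt{\ln(2|\mathcal F|)/(2g)}.\tag{2}$$
For misses, apply (2) with $g=M$. The bound is exponentially small because $TR>h$.

For forgeries, write $\mathrm{real}(f)$ and $\mathrm{fresh}(f)$ for the two probabilities. Let $g=\lceil2^{n(h+TR)/2}\rceil$, and let $G$ be a uniformly random set of $g$ messages, independent of the codebook. Let $Z_G(f)$ be the fraction of $m\in G$ whose outputs are accepted by the codeword of some message outside $G$.

Fix the codebook and $f$. For each $m$ that suffers a forgery, choose one accepting message $m'\ne m$. Given $m\in G$, the probability that $m'\in G$ is at most $g/M$. Hence
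$$\mathrm{real}(f)\le\mathbb E_G Z_G(f)+g/M.$$

Now fix instead $G$ and the codewords outside $G$. Then $Z_G(f)$ is an average of $g$ i.i.d. indicators. Its mean is the fresh forgery probability of the codewords outside $G$. This is at most $\mathrm{fresh}(f)$, whatever the codewords inside $G$ are. Therefore (2) gives
$$\mathbb E\max_f\,(\mathrm{real}(f)-\mathrm{fresh}(f))^+\le g/M+\sqrt{\ln(2|\mathcal F|)/(2g)}.$$
This too is exponentially small, and Markov's inequality finishes the proof. ∎

The second step is a list-recovery bound of the usual kind. Put
$$\Delta=\frac{\rho-R}{4},\qquad\theta=\frac{\rho+R}{2\rho},\qquad\lambda=\frac{1+\log|\mathcal Y|}{\Delta}.$$
A set $B\subseteq\mathcal Y^n$ *catches* a message if at least $\theta T$ of its labels match some element of $B$.

*Lemma 3.3:* With probability tending to one over the codebook, every $B$ with $|B|\le2^{n\Delta/2}$ catches at most $\lambda|B|/T$ messages.

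Proof: Fix $B$ of size $N\ge1$. Messages are caught independently. Since $\theta\rho=R+2\Delta$, the expected number caught is at most
$$M\,2^T(N2^{-n\rho})^{\theta T}\le2^{-nT\Delta}$$
for large $n$. So at least $L$ messages are caught with probability at most $2^{-nT\Delta L}$. Take the least integer $L>\lambda N/T$. Summing over the at most $|\mathcal Y|^{nN}$ sets of size $N$ gives at most $2^{-nN}$, and $\sum_{N\ge1}2^{-nN}\to0$. ∎

The third step is where the stricter acceptance rule is needed.

*Lemma 3.4:* Let the codebook satisfy Lemma 3.3, with $2^{n\Delta/2}\ge T^2$. If $Y_1,\dots,Y_T$ are i.i.d. with any law $q$ on $\mathcal Y^n\cup\{\bot\}$, then some codeword fits them with probability at most $KT^{-T}$.

Proof: Let $A_t(m)$ be the set of $y$ matched by $\xi_t(m)$ and by no $\xi_{t'}(m)$ with $t'\ne t$. For each $m$ these $T$ sets are disjoint. The probability in question is at most
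$$\Phi(q)=\sum_m\prod_{t=1}^Tq(A_t(m)).$$
Let $\hat q$ be the empirical law of $N=T^2$ independent samples from $q$. By disjointness,
$$\mathbb E\,\Phi(\hat q)=\frac{N(N-1)\cdots(N-T+1)}{N^T}\,\Phi(q)\ge\tfrac12\Phi(q).$$
At the cost of a factor 2, we may therefore assume that $q$ has at most $T^2$ atoms.

Write $\prod_tq(A_t(m))=(\beta_m/T)^T$. By the inequality of arithmetic and geometric means, $\beta_m\le1$. Put $a=4/(1-\theta)$ and $K_1=4\lambda e^a\ln a$. We claim that
$$\#\{m:\beta_m\ge\beta\}\le K_1\beta^{-a}\qquad(0<\beta\le1).\tag{3}$$

Take $m$ with $\beta_m\ge\beta$, and put $w_t=Tq(A_t(m))$ and $\tau=(\beta/e)^a$. The average of $w_t$ is at most 1, and the average of $\ln w_t$ is at least $\ln\beta$. Let $r$ be the fraction of indices with $w_t<\tau$. Since $\ln w\le w$, we have $\ln\beta\le r\ln\tau+1$, so $r\le1/a$.

Draw $\ell=\lceil T\ln a/\tau\rceil$ samples from $q$, and let $B$ be the set of values drawn, other than $\bot$. If $w_t\ge\tau$, then $B$ misses $A_t(m)$ with probability at most $1/a$. So the expected fraction of labels of $m$ that match nothing in $B$ is at most $2/a=(1-\theta)/2$. By Markov's inequality, $B$ catches $m$ with probability at least $1/2$. But $|B|\le\min(\ell,T^2)$, so $B$ never catches more than $\lambda\ell/T$ messages. The count in (3) is thus at most $2\lambda\ell/T\le K_1\beta^{-a}$, as claimed.

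If $T\ge2a$, then (3) gives
$$\sum_m\beta_m^T=\int_0^1T\beta^{T-1}\,\#\{m:\beta_m\ge\beta\}\,d\beta\le\frac{K_1T}{T-a}\le2K_1.$$
If $T<2a$, note that the support of $q$ catches every $m$ with $\beta_m>0$. The sum is then at most $\lambda T\le2K_1$. The lemma follows with $K=4K_1$. ∎

To finish the proof of the theorem, use the rule "fits" and fix a codebook satisfying Lemmas 3.2 and 3.3. The $T$ calls to $c^n$ amount to a random strategy: draw $f_t(x)$ from $c^n(\cdot|x)$, independently for all $t$ and all $x\in S$. Inputs outside $S$ count as misses, so replacing their outputs by $\bot$ does no harm.

Average Lemma 3.2 over this random strategy. In the fresh experiment the outputs are i.i.d., so Lemma 3.4 applies. Also $\xi_t$ is independent of the outputs of the other calls, so by (1) a miss has probability at most $T\gamma_n(c)+T^22^{-n\rho}$. Hence, for every channel $c$,
$$\Pr(\text{error})\le KT^{-T}+T\gamma_n(c)+T^22^{-n\rho}+2\cdot2^{-\alpha n}.\qquad∎$$

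*The argument is operational in the sense of [3]. It uses the given random code only as a test, and it computes no mutual information.*

## IV. THE EXACT NUMBER OF CALLS FOR $\mathcal C_{X,D}$

*Theorem 4.1:* Let $0<R<R_X(D)$, and write $\varepsilon_T=\varepsilon_T(\mathcal C_{X,D},R)$.

(a) If $TR<H$, then $\varepsilon_T=1$.

(b) If $TR>H$ and $D<D_2$, then $\varepsilon_T=0$. This remains true if each call is served by a different channel of $\mathcal C_{X,D}$.

(c) If $TR>H$ and $D>D_2$, then $\frac12T^{-T}\le\varepsilon_T\le KT^{-T}$, with $K$ independent of $T$.

Consequently,
$$T^*(X,D)=\begin{cases}\lfloor H/R_X(D)\rfloor+1,&D<D_2,\\ \infty,&D>D_2.\end{cases}$$

Proof of (a): For one call, the failure of deterministic codes goes back to [4]. A $T$-call code uses at most $TM$ blocks. Since $TR<H$, the probability that $X^n$ is one of them tends to zero. Let the box output a fixed word on these blocks, and $\phi(x,x)$ on every other $x$. It lies in $\mathcal C_{X,D}$ because $D>D_1$, and its outputs do not depend on the message.

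Proof of (c): The upper bound is Theorem 3.1 with Scheme 2, $\rho=(R+R_X(D))/2$ and $H<h<TR$.

For the lower bound we adapt the symmetrization attack on arbitrarily varying channels (see [8]). Choose $\eta>0$ with $D_2+\eta d_{\max}<D$, and define the symmetric map
$$\psi(x,x')=\begin{cases}\phi(x,x)&\text{if only }x\text{ is }\eta\text{-typical},\\ \phi(x',x')&\text{if only }x'\text{ is }\eta\text{-typical},\\ \phi(x,x')&\text{otherwise.}\end{cases}$$
By symmetry, $\mathbb E\,d(X,\phi(X,X'))=D_2$. So for typical $x'$, the distortion $d(X^n,\phi(X^n,x'))$ is an average of independent terms with mean at most $D_2+\eta d_{\max}$. The distortion $d(X^n,\phi(X^n,X^n))$ has mean $D_1$. Since $X^n$ is typical with high probability, Hoeffding's inequality gives
$$\max_{x'}\Pr\big(d(X^n,\psi(X^n,x'))>D\big)\to0.\tag{4}$$

Given blocks $x'_1,\dots,x'_T$, consider the box that, on input $x$, guesses an index $t'$ uniformly and outputs $\psi(x,x'_{t'})$. Let these blocks be the encoding of an independent uniform message. With probability $T^{-T}$, every call guesses its own index. The outputs are then unchanged when the two encodings are exchanged, so the decoder is equally likely to name either message. On this event it errs with probability at least $(1-1/M)/2$.

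For each $n$, some fixed choice of the blocks therefore causes error at least $\frac12T^{-T}(1-1/M)$. By (4), these boxes form a channel in $\mathcal C_{X,D}$.

Proof of (b): We replace Lemma 3.4 by the next lemma, stated with two distortion levels for use in Section V. Its two-sided count resembles the double list-decoding argument of [9].

*Lemma 4.2:* Let $(D'+D'')/2<D_2-\eta d_{\max}$. Use Scheme 2 at level $D'$ and a codebook satisfying Lemma 3.3. Let $Y_1,\dots,Y_T$ be independent, with values in $\mathcal Y^n\cup\{\bot\}$. Suppose that for two values of $t$, $Y_t$ can be coupled with a source word $X^n$ so that $d(X^n,Y_t)\le D''$ whenever $Y_t\neq\bot$. Then the probability that some codeword covers $(Y_1,\dots,Y_T)$ is exponentially small in $n$, uniformly over all such $Y_t$.

Proof: Take one of the two special indices $t$. If $x$ matches $Y_t$, then $x$ is typical and $\bar d(X^n,x)\le(D'+D'')/2$. For typical $x$, the mean of $\bar d(X^n,x)$ is at least $D_2-\eta d_{\max}$. By Hoeffding's inequality there is $\zeta>0$ with
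$$\Pr(x\text{ matches }Y_t)\le2^{-n\zeta}\quad\text{for all }x.$$

Put $N=\lfloor2^{n\min(\zeta/2,\Delta/4)}\rfloor$ and $k=\lceil2(1+\log|\mathcal X|)/\zeta\rceil$. Draw $N$ independent copies of each $Y_t$, and form the $N^T$ tuples that take one copy for each $t$. The probability we want is the expected fraction of these tuples that are covered.

For a special $t$, the probability that some $x$ matches $k$ or more copies of $Y_t$ is at most $|\mathcal X|^n(N2^{-n\zeta})^k\le2^{-n}$. Outside these two events, each codeword covers at most $k^2N^{T-2}$ tuples. A codeword that covers any tuple is caught by the pooled sample, which has at most $TN$ elements. For large $n$, Lemma 3.3 allows at most $\lambda N$ such codewords. The probability is therefore at most $\lambda k^2/N+2^{1-n}$. ∎

In (b) we have $T\ge2$, since $R<H<TR$. Use Scheme 2 with $R<\rho<R_X(D)$, $H<h<TR$ and small $\eta$, and decode with the rule "covers". Replace any output that its input does not match by $\bot$, since that case counts as a miss anyway. In the fresh experiment the miss probability tends to zero by the definition of $\mathcal C_{X,D}$. The forgery probability tends to zero by Lemma 4.2 with $D'=D''=D$. Lemma 3.2 transfers both bounds to the real experiment. Nothing here required the $T$ channels to be equal. This proves Theorem 4.1. ∎

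For fair bits under Hamming distortion, $H=1$ and $D_2=1/4$. With the inner boundaries rounded, the call numbers are:

| $D$ | 0 to .110 | .110 to .174 | .174 to .215 | .215 to .243 | .243 to 1/4 | 1/4 to 1/2 |
|---|---|---|---|---|---|---|
| $T^*$ | 2 | 3 | 4 | 5 | 6 | $\infty$ |

*For fixed $T$, it is the low rates that fail, because a short message cannot make the blocks look like the source. Above $D_2$, the number of calls needed for error $\varepsilon$ is asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, whatever the source and the rate.*

Could private randomness save calls? Under a nondegeneracy condition, it can lower the call number by at most one, and only when $H/R_X(D)$ is an integer.

*Theorem 4.3:* Allow private randomness at the encoder and decoder. The lower bound in Theorem 4.1(c) still holds, for every $T$. Suppose also that some test channel $W^*$ attaining $R_X(D)$ has pairwise distinct rows, as is always the case for binary sources. If $TR_X(D)<H$, there is $R_0<R_X(D)$ such that no rate in $(R_0,R_X(D))$ is achievable over $\mathcal C_{X,D}$ with $T$ calls and vanishing error.

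Proof: The symmetrization argument used neither determinism nor $TR>H$.

For the second claim, put $\delta=(H-TR_X(D))/3$. Write $I(r,W)$ for the mutual information across $W$ with input law $r$. Since the rows of $W^*$ are distinct, $I(r,W^*)>0$ on the compact set $\{r:H(r)\ge\delta\}$. So there is $\kappa>0$ such that
$$I(r,W)\ge\kappa\,(H(r)-\delta)\quad\text{for all }r\text{ and all }W\text{ near }W^*.\tag{5}$$
For small $\eta\in(0,\delta]$, let $W$ mix $W^*$ with the map $u\mapsto\phi(u,u)$, giving the latter weight $\eta$. Its expected distortion is strictly below $D$.

Take codes of rate $R<R_X(D)$ with vanishing error, message $\mathsf m$ and inputs $X_1,\dots,X_T$. Let $\Gamma$ be the set of $\eta$-typical $x$ with $\Pr(X_1=x)\le2^{-n(H-\eta)}$. This inequality fails for at most $2^{n(H-\eta)}$ words, so $\Pr(X^n\in\Gamma)\to1$. The box that applies $W$ letter by letter on $\Gamma$, and outputs a fixed word elsewhere, thus lies in $\mathcal C_{X,D}$.

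Let $Y_t$ be the output of call $t$, and let $Z_t$ be $Y_t$ together with the indicator of $X_t\in\Gamma$. Put $\pi_t=\Pr(X_t\in\Gamma)$. Write $\mathbf X,\mathbf Z$ for the $T$-tuples. By Fano's inequality and the independence of the calls,
$$nTR-o(n)\le I(\mathbf X;\mathbf Z)-I(\mathbf X;\mathbf Z\mid\mathsf m)\le\sum_tI(X_t;Z_t)-I(X_1;Z_1\mid\mathsf m).\tag{6}$$
Words in $\Gamma$ are typical, so
$$I(X_t;Z_t)\le1+\pi_tn\,(R_X(D)+\omega),$$
where $\omega\ge0$ tends to zero with $\eta$. If $\pi_1>0$, the definition of $\Gamma$ also gives
$$H(X_1\mid\mathsf m,\,X_1\in\Gamma)\ge n(H-\eta)+\log\pi_1-\log M\ge2n\delta+\log\pi_1-1.$$
Apply the chain rule over the letters of $X_1$, and then (5):
$$I(X_1;Z_1\mid\mathsf m)\ge\pi_1\sum_iI\big(X_1(i);Y_1(i)\mid X_1(1),\dots,X_1(i-1),\mathsf m,\,X_1\in\Gamma\big)\ge\pi_1\kappa\delta n-2\kappa.$$
The final bound is trivial if $\pi_1=0$. Substitute into (6), let $n\to\infty$, and then let $\eta\to0$. This gives
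$$TR\le TR_X(D)-\min\{R_X(D),\kappa\delta\}.\qquad∎$$

## V. A POLYNOMIAL-TIME REDUCTION

*Theorem 5.1:* Let $0<R<R_X(D)$, $TR>H$ and $D<\frac{2T-2}{2T-1}D_2$. There is a constant $C$ such that, along the block lengths $n$ divisible by $b=\lceil C\log n\rceil$, there are deterministic $T$-call codes of rate at least $R$ with vanishing error on every channel of $\mathcal C_{X,D}$. Their encoders and decoders run in time polynomial in $n$, given a public table of polynomial size.

A randomly drawn table works with high probability, and the box may depend on it. For fair bits with $D\le0.21$, the theorem applies with $T=T^*$ at rates near $R_X(D)$. Interleaving by a hidden permutation is due to Lipton [14], and conveying its seed without a shared key is an idea of Guruswami and Smith [10]. Here the seed is part of the message, and the decoder tries every value.

Proof: Put $D''=TD/(T-1)$, so that $(D+D'')/2<D_2$. Choose $D'\in(D,D'')$ with $R<R_X(D')$ and $(D'+D'')/2<D_2$. Below, $\alpha>0$ is a constant small enough for all the exponential bounds. It does not depend on $C$, and we take $C=5/\alpha$.

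**Inner code:** Draw a codebook of block length $b$ and rate $R$ from Scheme 2 at level $D'$, with $\eta$ small enough for Lemmas 3.2, 3.3 and 4.2. Let $M_b$ be its size. Consider the law of the $t$-th block of a uniformly chosen codeword. By Cauchy–Schwarz, its expected total variation distance from $p^b$ is at most $\sqrt{|S|/M_b}+\Pr(X^b\notin S)$. So we may assume that this distance is at most $2^{-\alpha b}$ for each $t$.

**Partitions:** Draw $n^2$ independent uniform partitions of $\{1,\dots,n\}$ into *segments* of size $b$, indexed by seeds $s$. With high probability they have two properties.

1. For every $(x,y)$ with $d(x,y)\le D$, all but a fraction $n^{-1/3}$ of the partitions have distortion at most $D'$ on every segment. Indeed, one partition fails with probability at most $n2^{-\alpha b}\le n^{-4}$, by Hoeffding's inequality for sampling without replacement. The failing fraction then exceeds $n^{-1/3}$ with probability at most $\exp(-n^{4/3})$, which survives a union bound over $(x,y)$.
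2. Segments of different partitions share at most six points. There are at most $n^6$ pairs, and each fails with probability at most $(b^2/n)^7$.

**Encoding and decoding:** A message consists of a seed $s$ and inner messages $\sigma_1,\dots,\sigma_{n/b}$. If $I_1,I_2,\dots$ are the segments of $s$, the input $X_t$ carries the $t$-th block of codeword $\sigma_j$ on $I_j$. The decoder *keeps* a seed if, on each of its segments, some inner codeword covers the outputs $Y_1,\dots,Y_T$. It answers if exactly one seed is kept and the covering codewords are unique. Exhaustive search takes polynomial time, since $M_b$ is polynomial in $n$.

**The true seed:** For each $t$, the pair $(s,X_t)$ is within total variation $n2^{-\alpha b}$ of a uniform seed and an independent source word. By property 1, with probability tending to one, $d(X_t,Y_t)\le D$ for every $t$ and each $\sigma_j$ covers the outputs on $I_j$. Call this event $\mathcal G$.

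Fix $s$, the other inner messages and the randomness of the box. The outputs on $I_j$, replaced by $\bot$ when unmatched, then form a strategy against the inner code. By Lemmas 3.2 and 4.2, the probability that $\mathcal G$ holds and a second codeword covers the outputs on some $I_j$ is $O(n2^{-\alpha b})$.

**A false seed:** Suppose that $\mathcal G$ holds and a seed $s'\ne s$ is kept. On some segment $I$ of $s'$, the distortions of the $T$ calls sum to at most $TD$. Two calls therefore have distortion at most $D''$ on $I$.

Fix $s$, $s'$, $I$, this pair of calls and the randomness of the box. Let $Z_t=Y_t|_I$, except that for the two special calls we set $Z_t=\bot$ if

- the distortion on $I$ exceeds $D''$, or
- $X_t|_{I_j}$ matches $Y_t|_I$ for some $j$.

If the second condition holds without the first, then $\bar d(X_t|_I,X_t|_{I_j})\le(D'+D'')/2$. For an i.i.d. input, property 2 shows that this quantity has mean at least $D_2-6d_{\max}/b$. Each letter affects at most two of its $b$ terms. By the bounded-differences inequality [15], and the total variation bound on $X_t$, this case has probability $O(n2^{-\alpha b})$.

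It remains to bound the probability that some inner codeword covers $(Z_1,\dots,Z_T)$. For $j=1,2,\dots$ in turn, replace the codeword on $I_j$ by fresh i.i.d. letters in all $T$ calls. At step $j$, with everything else fixed, $Z_t$ is a function of $X_t|_{I_j}$ alone. By the second condition above, $\sigma_j$ never covers the $Z_t$, so any covering is a forgery. Setting these functions to $\bot$ on atypical inputs costs $O(2^{-\alpha b})$ and makes them a strategy. By Lemma 3.2, each replacement therefore lowers the covering probability by at most $O(2^{-\alpha b})$.

After the last step, the $X_t$ are independent source words, and Lemma 4.2 bounds the covering probability by $2^{-\alpha b}$. The original probability is thus $O(n2^{-\alpha b})$. Summing over $s'$, $I$ and the pair of calls gives $O(n^42^{-\alpha b})=O(1/n)$. ∎

## VI. UNIVERSAL SOURCE-CHANNEL SEPARATION WITHOUT COMMON RANDOMNESS

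*Theorem 6.1:* Suppose that, with common randomness, $\mathcal A$ can universally communicate an i.i.d. $X$ source to within distortion $D$, and let $D'>D$. There is a constant $K$ such that the following holds for every $T>\log|\mathcal X|/R_X(D)$. A deterministic source code followed by a deterministic $T$-call channel code conveys $nT$ source letters with
$$\limsup_{n\to\infty}\Pr(\text{distortion}>D')\le KT^{-T}\quad\text{for every }c\in\mathcal A.$$

Proof: The hypothesis implies $C_{sc}(\mathcal A)\ge R_X(D)$ [3, proof of Theorem 4.1]. Choose rates $R_X(D')<R'<R<R_X(D)$ such that $TR>\log|\mathcal X|$ for the least admissible $T$. Theorem 3.1 supplies a channel code of rate $R$. Its guarantee is for a uniform message, so we need a source code with a nearly uniform index.

Start from a source code of length $nT$ and rate $R'$ whose probability of distortion above $D'$ vanishes. Since $R<H$, source words of probability $o(1/M)$ carry all but $o(1)$ of the total probability. Inside each cell of the source code, group these words greedily into bundles of probability between $(1-o(1))/M$ and $1/M$. Less than $1/M$ is left over per cell, which is $o(1)$ in total. There are $(1+o(1))M$ bundles.

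Give distinct messages to as many bundles as possible, and send every other source word to message 1. The message is then within $o(1)$ of uniform in total variation. With probability $1-o(1)$ it identifies the cell, and hence the reproduction. ∎

*The residual error cannot be removed from the reliable layer in general. The set $\mathcal C_{X,D}$ carries its source with no coding at all. Yet for $D>D_2$, every $T$-call code of positive rate without common randomness has limiting error at least $\frac12T^{-T}$ on some member of the set.*

## VII. CONCLUSION

With common randomness, the value of a lossy box as a carrier of bits is given by $R_X(D)$ alone. Without it, two more invariants appear. The level $D_2$ decides whether finitely many calls give vanishing error, and the ratio $H(X)/R_X(D)$ decides how many are needed. Below $D_2$, the need for common randomness comes from restricting the number of calls.

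We have not settled the boundary cases $TR=H$ and $D=D_2$, or removed the extra condition on $D$ in Theorem 5.1. We also do not know the capacity with private randomness and fewer than $T^*$ calls. It can be positive. For fair bits and $0.111<D<1/8$, the call number is three. But a randomized encoder can send a uniform word $U$ in one call and $U\oplus w$ in another, with $w$ from a positive-rate code of relative distance above $4D$. The sum of the two outputs then determines $w$ with high probability.
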